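# Importance Sampling with an Estimated History-Dependent Behavior Policy: Polynomial Bias and a Reversal of the Paradox over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) by importance sampling (IS) when the behavior policy is fitted by maximum likelihood on a window of past observations. Zhou et al. (2025) showed that a longer window lowers the asymptotic variance. For $n$ trajectories of horizon $T$, they bounded the rest of the mean squared error (MSE) by a term of order $C^{2T}n^{-3/2}$, and attributed it to a bias that grows exponentially with $T$. We prove that the bias, relative to the size of the return, is only of order $T/n$, with no dependence on the coverage constant $C$. For smooth policy classes we reduce the MSE remainder to order $n^{-2}$ and identify its exponentially large part, which is a variance term. Both orders are attained. As a consequence, the asymptotic ranking can be reversed. For time-dependent tabular classes, each additional step of history strictly increases the MSE, from a polynomial sample size up to an exponential one. The expansions also cover sequential IS and doubly robust estimators.

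## 1 Introduction

OPE estimates the expected return of a target policy from trajectories collected under a different policy, called the behavior policy. IS does so by multiplying each return by a product of probability ratios (Precup et al., 2000). The resulting estimator is unbiased, but its variance is typically exponential in the horizon (Liu et al., 2020).

Estimating the behavior policy lowers the asymptotic variance of IS, even when that policy is known (Henmi et al., 2007). Hanna et al. (2019, 2021) observed a further gain when the fitted policy conditions on history that the true policy ignores. Zhou et al. (2025, Theorem 2) explained this gain. For ordinary IS (OIS) with $k$ steps of history, they obtained

$$
\mathrm{MSE}(\hat v_{\rm OIS}(k))=\frac{V_k}{n}+O\Big(\frac{(k+1)C^{2T}R_{\max}^2}{n^{3/2}\varepsilon^2}\Big). \tag{1}
$$

Here $V_k$ is a projected variance that is nonincreasing in $k$. The constants $C$ and $R_{\max}$ bound the one-step ratios and the rewards, and $\varepsilon$ bounds the action probabilities from below. For $C>1$, the remainder in (1) falls below the leading term only at exponentially large $n$. So (1) does not say what history costs, or when its benefit begins.

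This paper answers both questions for the same estimator; Table 1 compares the bounds. We make three contributions.

- **The bias escapes the curse of horizon.** Once $n$ exceeds a multiple of $T$, the relative bias is $O(T/n)$, however variable the IS ratios are.
- **The cost of estimation is a variance term.** For smooth classes the remainder has order $n^{-2}$, and we give its exponentially large part in closed form. A logistic example attains both this order and the order of the bias.
- **The paradox can be reversed.** We locate the sample size at which a longer history starts to help. In tabular and logistic classes it is exponential in $T$, and below it a longer history is strictly worse.

**Table 1.** Bounds for OIS with $\tau=T+1$ and $R_{\max}=1$. Factors depending on the policy class are omitted. The new bounds hold for $n\gtrsim\tau$.

| | Zhou et al. (2025) | This paper |
|---|---|---|
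| Bias | $C^T/n$ | $\tau^2/n$ |
| MSE remainder, two derivatives | $C^{2T}/n^{3/2}$ | $\tau^{7/2}(C^{\tau/2}/n^{3/2}+C^\tau/n^2)$ |
| MSE remainder, five derivatives | $C^{2T}/n^{3/2}$ | $\tau^4C^\tau/n^2$ |

## 2 Literature review on IS with estimated ratios

The relevant work falls into four groups.

- **First-order theory.** The variance reduction from estimated ratios is classical (Robins et al., 1992; Hirano et al., 2003; Henmi et al., 2007). Its extension to history-dependent policies is due to Hanna et al. (2019, 2021) and Zhou et al. (2025). The leading term $V_k$ and its monotonicity come from this literature.
- **Higher-order theory.** Expansions of smooth estimators in a fixed model are standard (Cox and Snell, 1968; Bhattacharya and Ghosh, 1978; Rilstone et al., 1996). We use their device of approximating an estimator by a polynomial in sample means. The closest nonasymptotic results are those of Su et al. (2023) for one-step logistic propensity scores and Lin et al. (2024) for Z-estimators. Both give explicit biases and track the dimension, and at a fixed horizon our bias coefficient is an instance of the general formula. However, their constants involve the overlap or the tails of the estimating function, which for OIS deteriorate exponentially in $T$.
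- **Finite one-step models.** With finitely many actions or strata, finite-sample formulas show a very small bias and a second-order variance penalty (Miratrix et al., 2013; Li et al., 2015; Colnet et al., 2022). Section 3.1 recalls this calculation.
- **The role of the horizon.** Liu et al. (2018) showed that a fixed relative error in the behavior policy can cause an exponential bias. Bias bounds for self-normalized IS scale with the second moment of the weights (Agapiou et al., 2017). Jajoo (2026) proved exponential lower bounds when the *true* behavior policy depends on history and the state is hidden, which is a different problem.

To our knowledge, none of these gives an expansion for the plug-in estimator that is accurate at sample sizes polynomial in the horizon.

## 3 Building intuition: conditioning on one observation

### 3.1 A bandit example

Consider a bandit with mean rewards $r(a)$, and let $\hat\pi_b(a)$ be the empirical frequency of action $a$. Put $p=\pi_b(a)$. Given $A_1=a$, estimation multiplies the first weight by
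$$F_a=\frac{np}{1+\mathrm{Bin}(n-1,p)}.$$
By symmetry, the plug-in estimator has mean $\sum_a\pi_e(a)r(a)\,\mathbb EF_a$. Standard binomial calculations give
$$
\mathbb EF_a=1-(1-p)^n,\qquad \mathbb EF_a^2=1+\frac{1-p}{np}+O(n^{-2}).
$$

In the mean, the IS ratio disappears: it only changes the law of one observation from $\pi_b$ to $\pi_e$. The same happens for a product of two different summands. Squared ratios survive only in the diagonal terms of the MSE, where they are inflated by $\mathbb EF_a^2$.

This suggests fixing one or two trajectories and studying the fitted policy uniformly in their values. That problem involves no IS ratios, so nothing in it is exponentially large.

### 3.2 OPE in MDPs

We observe $n$ independent copies of a trajectory $H=(S_0,A_0,R_0,\dots,S_T,A_T,R_T)$, generated by a Markov policy $\pi_b$ in a Markov decision process (MDP). Write $P$ for expectation over one trajectory, $P_n$ for the sample average, and $\tau=T+1$. The target is $v=\mathbb E_{\pi_e}G_T$, where $G_T=\sum_t\gamma^tR_t$.

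Let $H_{t-k:t}=(S_{t-k},A_{t-k},\dots,S_t)$, truncated at time zero. Consider a class $\Pi_k=\{\pi_\theta:\theta\in\Theta\subset\mathbb R^d\}$ of positive action probabilities or densities, which may depend on $t$. Define
$$
\ell_{t,\theta}=\sum_{j=0}^t\log\pi_\theta(A_j\mid H_{j-k:j}),\qquad 
\ell_\theta=\ell_{T,\theta},\qquad 
\lambda_t=\prod_{j=0}^t\frac{\pi_e(A_j|S_j)}{\pi_b(A_j|S_j)},
$$
with $\ell_{-1,\theta}=0$ and $\lambda_{-1}=1$. Let $\hat\theta$ be a measurable maximizer of $P_n\ell_\theta$, chosen without regard to the order of the data.

When $\pi_b=\pi_{\theta^*}$, the estimators we study take the form
$$
\hat v(k)=P_nu_{\hat\theta},\qquad u_\theta=\sum_{t=-1}^T\lambda_tY_t\exp(\ell_{t,\theta^*}-\ell_{t,\theta}).
$$
The variables $Y_t$ are as follows, with unspecified ones equal to zero.

1. **OIS:** $Y_T=G_T$.
2. **Sequential IS (SIS):** $Y_t=\gamma^tR_t$ for $t\ge0$.
3. **Doubly robust (DR; Jiang and Li, 2016):** $Y_{-1}=Q_0(S_0,\pi_e)$ and $Y_t=\gamma^t\{R_t-Q_t(S_t,A_t)+\gamma Q_{t+1}(S_{t+1},\pi_e)\}$ for $t\geq 0$. Here $Q$ is prespecified, $Q_{T+1}=0$, and $Q_t(\cdot,\pi_e)$ averages over the target action.

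The oracle estimator is $\hat v^\dagger=P_nf$, where $f=u_{\theta^*}$ and $Pf=v$. Our bounds involve the two moments
$$
m_1=P\bar f,\qquad m_2=P\bar f^2,\qquad\text{where }\bar f=\sum_t\lambda_t|Y_t|.
$$
For OIS, $m_1=\mathbb E_{\pi_e}|G_T|$ and $m_2=P(\lambda_T^2G_T^2)$. Under the conditions of (1), $m_1\le\tau R_{\max}$ and $m_2\le\tau^2R_{\max}^2C^\tau$. Only $m_2$ can be exponentially large.

## 4 Sharp expansions in MDPs

We impose the following conditions for some $B\ge1$.

**Assumption 1 (Realizability).** $\pi_b=\pi_{\theta^*}$. The set $\Theta$ is convex and compact, and lies between the balls of radii $1/B$ and $B$ centered at $\theta^*$.

**Assumption 2 (Differentiability of order $q$).** The derivatives of $\theta\mapsto\log\pi_\theta(a|x)$ of orders $1,\dots,q$ exist and have operator norm at most $B$, for all $a$, $x$ and $\theta\in\Theta$.

**Assumption 3 (Identifiability).** $P(\ell_{\theta^*}-\ell_\theta)\ge\tau|\theta-\theta^*|^2/B$ on $\Theta$.

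**Assumption 4 (Finite variance).** $\pi_e\ll\pi_b$ and $m_2<\infty$.

The positivity and differentiability conditions behind (1) imply Assumption 2 with $q=2$. Softmax policies with bounded features satisfy it for every $q$. We need neither bounded rewards nor bounded ratios.

We do add compactness and global identifiability. Some such condition is needed for the consistency of $\hat\theta$, which the proof of (1) also uses. At a fixed horizon, Assumption 3 follows from compactness, uniqueness of $\theta^*$ and a nonsingular Fisher information. A constant $B$ that is free of $T$ means that information grows linearly along a trajectory. No mixing condition is imposed.

**Constants.** The letter $K$ denotes a quantity bounded by $(2dB)^{c_0}$ for an absolute constant $c_0$. Its value may change between occurrences. From now on, $O(x)$ means bounded in norm by $Kx$. Thus $K$ remains polynomial in $T$ even if $d$ and $B$ grow polynomially.

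Evaluating derivatives at $\theta^*$, let
$$
s=\nabla\ell,\qquad J=-\nabla^2\ell,\qquad I=P(ss^\top),\qquad g^\parallel=s^\top I^{-1}P(sg).
$$
So $g^\parallel$ is the projection of $g$ onto the span of the score. The leading coefficient in (1) is
$$
V_k=\operatorname{Var}(f)-\Gamma_k,\qquad \Gamma_k=\operatorname{Var}(f^\parallel).
$$

### 4.1 Ordinary IS estimator

Our first result uses the same number of derivatives as (1).

**Theorem 1.** *Under Assumptions 1–4 with $q=2$, for all $n\ge K\tau$,*
$$
|\mathbb E\hat v_{\rm OIS}(k)-v|\le\frac{K\tau m_1}{n}, \tag{2}
$$
$$
\mathrm{MSE}(\hat v_{\rm OIS}(k))=\frac{V_k}{n}+O\Big(\frac{\tau m_2}{n^2}+\frac{\tau m_1\sqrt{m_2}+\tau^{3/2}m_1^2}{n^{3/2}}\Big). \tag{3}
$$
*Moreover, $0\le\Gamma_k\le K\tau m_1^2$.*

With more smoothness, the $n^{-3/2}$ term disappears. Define
$$
D=s^\top I^{-1}s-\operatorname{tr}(I^{-1}J),\qquad w_k=\operatorname{tr}(I^{-1}J)+D^\parallel,
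$$
$$
\beta_k=-\tfrac12\,\mathbb E_{\pi_e}[G_T(D-D^\parallel)],\qquad W_k=P(\lambda_T^2G_T^2\,w_k). \tag{4}
$$

**Theorem 2.** *Under Assumptions 1–4 with $q=5$, for all $n\ge K\tau$,*
$$
\mathbb E\hat v_{\rm OIS}(k)-v=\frac{\beta_k}{n}+O\Big(\frac{\tau^2m_1}{n^2}\Big), \tag{5}
$$
$$
\mathrm{MSE}(\hat v_{\rm OIS}(k))=\frac{V_k}{n}+\frac{W_k}{n^2}+O\Big(\frac{\tau^2m_1^2}{n^2}+\frac{\tau^2m_2}{n^3}\Big). \tag{6}
$$
*Here $|\beta_k|\le K\tau m_1$ and $|W_k|\le K\tau m_2$. In particular,*
$$
\mathrm{MSE}(\hat v_{\rm OIS}(k))=\frac{V_k}{n}+O\Big(\frac{\tau m_2+\tau^2m_1^2}{n^2}\Big). \tag{7}
$$

These theorems have four implications.

1. **Coverage does not enter the bias bound.** With bounded rewards, (2) is at most $K\tau^2R_{\max}/n$ for every target policy. The exponential factor in (1) therefore does not describe the bias.
2. **The leading term is accurate early.** If $m_2\ge K\tau m_1^2$, as is typical over long horizons, then $V_k\ge m_2/2$. Then (7) gives $\mathrm{MSE}=(V_k/n)\{1+O(\tau/n)\}$.
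3. **The term $W_k/n^2$ is variance.** By (2), the squared bias fits inside the remainder of (6). So (6) also holds with the variance in place of the MSE.
4. **The gain and the cost have different scales.** The gain $\Gamma_k$ is polynomial in the horizon, whereas $W_k$ can be as large as $m_2$.

The last point determines when history helps.

**Corollary 3.** *Suppose $\Pi_{k'}$ and $\Pi_k$ satisfy the conditions of Theorem 2, with $\Gamma_k\ge\Gamma_{k'}$ and $W_k-W_{k'}\ge\omega m_2>0$ for some $\omega\le1$. Define*
$$
n_*=\frac{W_k-W_{k'}}{\Gamma_k-\Gamma_{k'}}\in(0,\infty].
$$
*Then $n_*\ge\omega m_2/(K\tau m_1^2)$. If $\xi\in(0,1)$ and $\min\{n,m_2/m_1^2\}\ge K\tau^2/(\omega\xi)$, then*
$$
\mathrm{MSE}(\hat v(k))-\mathrm{MSE}(\hat v(k'))=\frac{W_k-W_{k'}}{n^2}\Big(1-\frac n{n_*}+r\Big),\qquad |r|\le\xi .
$$
*The same holds with $\hat v^\dagger$ in place of $\hat v(k')$, taking $\Gamma_{k'}=W_{k'}=0$.*

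In this range, the larger class is strictly worse for $n<(1-\xi)n_*$ and strictly better for $n>(1+\xi)n_*$. Sections 5 and 6 verify the hypothesis on $W_k-W_{k'}$ in two settings.

### 4.2 Sequential IS and doubly robust estimators

Let $b=-\frac12I^{-1}P(sD)$, the Cox–Snell bias coefficient of $\hat\theta$. For a function $U$ of $\theta$ and a vector $x$, define
$$
\mathcal L(U;x)=\nabla U(\theta^*)^\top(b+I^{-1}x)+\tfrac12\operatorname{tr}\{I^{-1}\nabla^2U(\theta^*)\}.
$$

**Theorem 4.** *Theorems 1 and 2 and Corollary 3 hold for SIS and DR, with*
$$
\beta_k=P\mathcal L(u;s),\qquad W_k=P\mathcal L(u^2;s). \tag{8}
$$

Here $m_1=\sum_t\mathbb E_{\pi_e}|Y_t|$, so the bias bound is again free of the coverage constant. This sharpens Theorems 4 and 6 of Zhou et al. (2025) in the same way.

## 5 Extension to tabular behavior policies

Because $K$ is polynomial in $d$ and $B$, the results apply to classes with a separate parameter for every time and window.

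Suppose the state and action spaces are finite, with at least two actions. Suppose all initial and transition probabilities are at least $\varepsilon$, and $\pi_b\ge2\varepsilon$. Let $\Pi_j$ contain all time-dependent policies that use $H_{t-j:t}$ and give every action probability at least $\varepsilon$. Let $p_{t,j}$ be the probability mass function of $H_{t-j:t}$ under $\pi_b$.

**Theorem 5.** *In this setting, consider OIS with $0<m_2<\infty$. Fix $k\le T$ and put $N=(\tau/\varepsilon^{k+1})^{c_1}$, where $c_1$ is a sufficiently large absolute constant.*

*(i) For every $j\le k$,*
$$
\beta_j=0,\qquad w_j=\sum_{t=0}^T\frac{1/\pi_b(A_t|S_t)-1}{p_{t,j}(H_{t-j:t})}.
$$
*For $n\ge N$, the absolute bias is at most $Nm_1/n^2$.*

*(ii) Whenever $N\le n\le m_2/(Nm_1^2)$,*
$$
\mathrm{MSE}(\hat v^\dagger_{\rm OIS})<\mathrm{MSE}(\hat v_{\rm OIS}(0))<\mathrm{MSE}(\hat v_{\rm OIS}(1))<\dots<\mathrm{MSE}(\hat v_{\rm OIS}(k)).
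$$

This is the reverse of the asymptotic ranking. To see how long it lasts, suppose the rewards lie in $[r_0,r_1]$ with $r_0>0$. Suppose also that the $\chi^2$-divergence of $\pi_e$ from $\pi_b$ is at least $\chi>0$ in every state. Iterated conditioning gives $P\lambda_T^2\ge(1+\chi)^\tau$, so
$$m_2/m_1^2\ge(r_0/r_1)^2(1+\chi)^\tau.$$
For fixed $k$, the range in (ii) thus runs from a polynomial to an exponential in $T$.

## 6 A solvable example

The following example shows that our rates are attained.

Let the states be independent uniform signs, unaffected by the actions. Let $A_t\in\{-1,1\}$, $R_t=1+S_t$ and $\gamma=1$. The policies are $\pi_b(a|\cdot)=1/2$ and $\pi_e(a|\cdot)=(1+\eta a)/2$, where $\eta\in(0,1]$. We fit the logistic class
$$
\pi_\theta(a\mid H_{t-k:t})\propto\exp(a\,\theta^\top\phi_t),\qquad \phi_t=(1,S_t,\dots,S_{t-k})^\top,\qquad \|\theta\|_1\le1,
$$
with $S_t=0$ for $t<0$.

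**Proposition 6.** *If $\tau\ge2k$, Assumptions 1–4 hold with $q=5$ and with $B$ depending only on $k$. For OIS,*
$$
m_1=v=\tau,\qquad m_2=(\tau^2+\tau)(1+\eta^2)^\tau,
$$
$$
\beta_k=-\frac{\eta^2\tau(\tau-1)}2,\qquad W_k=(k+2)m_2,\qquad \Gamma_k=\eta^2\Big\{\tau^3+\sum_{j=0}^k(\tau-j)\Big\}.
$$

Fix $k$ and $\eta$, and let $\tau\to\infty$.

- If $n/\tau\to\infty$, the bias is $-(1+o(1))\eta^2\tau m_1/(2n)$. So (2) is sharp in both $n$ and $\tau$. The leading bias does not depend on the history length.
- If $n/\tau^2\to\infty$, then $\mathrm{MSE}-V_k/n=(1+o(1))(k+2)m_2/n^2$. So neither the power of $n$ nor the exponential rate in (7) can be improved.
- For $k\ge1$, history length $k$ overtakes $k-1$ at $n=(1+o(1))\tau(1+\eta^2)^\tau/\eta^2$. At that point $\mathrm{MSE}/v^2=(1+o(1))\eta^2/\tau$. The reversal therefore persists after the estimators have become accurate.

## 7 Discussion

Over long horizons, the choice of history length balances two variance terms: a gain $\Gamma_k/n$ and a cost $W_k/n^2$. This suggests minimizing an estimate of $W_k/n-\Gamma_k$ over $k$. We have not analyzed such a rule.

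Several questions remain open. Our dependence on the dimension is polynomial but not optimized. The part of the $n^{-2}$ coefficient of size $\tau^2m_1^2$ is bounded but not identified. We do not claim that $W_k$ is positive for every class, since $D^\parallel$ has no fixed sign. Marginalized IS and misspecified policy classes are outside our scope.

## Appendix A. Proofs

We work with the general integrand $u_\theta$, so Theorem 4 is proved along with the OIS results.

### A.1 Notation and preliminary lemmas

Put $\rho=\sqrt{\tau/n}$. Then $n^{-1/2}\le\rho$, and the sample size condition makes $\rho$ smaller than any required $1/K$.

Rescale the parameter by $z=\tau(\theta-\theta^*)$, with $\hat z=\tau(\hat\theta-\theta^*)$. Throughout, $z$ ranges over the convex set $\tau(\Theta-\theta^*)$, so $|z|\le B\tau$. Define
$$
\Lambda_z=\ell_\theta-\ell_{\theta^*},\qquad s_z=\nabla_\theta\ell_\theta,\qquad \psi_z=\tau\Lambda_z-z^\top s,\qquad \bar I=I/\tau .
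$$
Assumption 2 gives
$$
|\Lambda_z|\le B|z|,\quad |s_z|\le B\tau,\quad |s_z-s_y|\le B|z-y|,\quad \nabla_z\psi_z=s_z-s,\quad |\psi_z|\le\tfrac B2|z|^2. \tag{9}
$$
The $z$-derivatives of each $\ell_{t,\theta}$ of orders $1,\dots,q$ are bounded by $B$. Hence, writing $u_z$ for $u_\theta$,
$$
\|\nabla_z^ru_z\|\le K\bar f e^{B|z|},\qquad 0\le r\le q. \tag{10}
$$

The score $s$ is a sum of $\tau$ martingale differences bounded by $B$. Thus $Ps=0$, and Azuma's inequality gives $(P|s|^p)^{1/p}\le K\sqrt\tau$ for fixed $p$. Since $e^{\Lambda_z}$ is the trajectory likelihood ratio of $\pi_\theta$ to $\pi_b$, we also have $Pe^{\Lambda_z}=1$ and $P(s_ze^{\Lambda_z})=0$.

Score increments after time $t$ are orthogonal to $\lambda_tY_t$. Therefore, with $c=P(fs)$,
$$
P\nabla_\theta u_{\theta^*}=-c,\qquad \Gamma_k=c^\top I^{-1}c. \tag{11}
$$

**Lemma 7.** *We have $|Ps_z+\bar Iz|\le K|z|^2e^{2B|z|}$ and $\|\bar I^{-1}\|\le B/2$.*

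*Proof.* From $P(s_ze^{\Lambda_z})=0$,
$$
Ps_z+\bar Iz=-P[(s_z-s)(e^{\Lambda_z}-1)]-P[s\psi_z/\tau]-P[s(e^{\Lambda_z}-1-\Lambda_z)].
$$
By (9), the first two terms are at most $K|z|^2e^{B|z|}$. For the third, use
$$
|e^{\Lambda_z}-1-\Lambda_z|\le\Lambda_z^2e^{B|z|}\le B|z|e^{B|z|}\,\frac{|z||s|+B|z|^2}{\tau},
$$
together with $P|s|^2\le B^2\tau$, $|s|\le B\tau$ and $1+|z|\le e^{B|z|}$. This proves the first claim.

Integrating it gives $P\psi_z=-\frac12z^\top\bar Iz+O(|z|^3)$ near zero. Assumption 3 says that $P\psi_z\le-|z|^2/B$. Hence every eigenvalue of $\bar I$ is at least $2/B$. ∎

Now fix $j\in\{1,2\}$ and condition on the first $j$ trajectories $H_1,\dots,H_j$. Write $\mathbb E_*$ and $\mathbb P_*$ for the conditional expectation and probability.

We write $X=O_*(x)$ if $(\mathbb E_*|X|^p)^{1/p}\le Kx$ for every fixed $p$, **uniformly in the conditioned trajectories**. The constants, including the one in $n\ge K\tau$, may depend on $p$. Only finitely many values of $p$ are needed. By Hölder's inequality, $O_*(x)O_*(y)=O_*(xy)$.

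The conditioned trajectories contribute at most $2B\rho^2$ to $P_ns$. Applying Azuma's inequality coordinatewise to the remaining increments, of which there are at most $n\tau$, gives
$$
\mathbb P_*(|P_ns|>2B\rho^2+x\rho)\le2d\exp\{-x^2/(2dB^2)\}. \tag{12}
$$

**Lemma 8.** *We have $|\hat z|e^{2B|\hat z|}=O_*(\rho)$ and $P_ns_{\hat z}=O_*(\rho^4)$.*

*Proof.* For $|z|\ge\rho$, put $g_z=\psi_z/|z|^2$. Then $|g_z|\le B/2$ and $Pg_z\le-1/B$. For $|y|\ge|z|\ge\rho$, (9) yields
$$
|g_y-g_z|\le\frac{B|y-z|}{|y|}+\frac B2\,\frac{|y|^2-|z|^2}{|y|^2}\le\frac{2B}{\rho}|y-z|.
$$
Take a net of mesh $\rho/(16B^2)$ in $\{|z|\ge\rho\}$. Since $\tau/\rho\le n$, it can be chosen with at most $(1+32B^3n)^d$ points.

At a net point, the conditioned trajectories contribute at most $2B/n\le1/(8B)$ to $(P_n-P)g_z$. By Hoeffding's inequality, the others contribute more than $1/(4B)$ with probability at most $e^{-n/(8B^4)}$. Moving off the net changes $P_ng_z$ by at most $1/(8B)$. So for $n\ge K$, the event
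$$
\mathcal G=\{P_ng_z\le-1/(2B)\text{ for all }|z|\ge\rho\}
$$
has $\mathbb P_*(\mathcal G^c)\le e^{-n/(16B^4)}$.

Since $\hat z$ maximizes the likelihood, $0\le\hat z^\top P_ns+P_n\psi_{\hat z}$. On $\mathcal G$ this forces
$$
|\hat z|\le\rho+2B|P_ns|. \tag{13}
$$
By (12), the right side has a sub-Gaussian tail at scale $K\rho$. As $\rho$ is small enough that $2BK\rho\le1$, the first claim holds on $\mathcal G$. On $\mathcal G^c$, the contribution to the $L^p$ norm is at most
$$B\tau\exp\{2B^2\tau-n/(16pB^4)\},$$
which is at most $K\rho$ when $n\ge K\tau$.

Finally, $P_ns_{\hat z}=0$ unless $\hat\theta$ is on the boundary, in which case $|\hat z|\ge\tau/B$. By (12), (13) and the bound on $\mathbb P_*(\mathcal G^c)$, this has probability at most $Ke^{-n/K}$. Since $|P_ns_{\hat z}|\le B\tau\le Bn$, we get $P_ns_{\hat z}=O_*(n^{-2})$, which implies the second claim. ∎

**Lemma 9.** *Let $z_1=\bar I^{-1}P_ns$. Then $z_1=O_*(\rho)$, $\hat z=z_1+O_*(\rho^2)$, and*
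$$
\mathbb E_*z_1=\frac1n\bar I^{-1}\sum_{i\le j}s(H_i)=O(\rho^2),\qquad 
\mathbb E_*z_1z_1^\top=\rho^2\bar I^{-1}+O(\rho^4). \tag{14}
$$

*Proof.* The statements about $z_1$ follow from (12) and independence. For $\hat z$, start from
$$
P_ns_{\hat z}=P_ns+Ps_{\hat z}+(P_n-P)(s_{\hat z}-s).
$$
By Lemmas 7 and 8, it suffices to show that the last term is $O_*(\rho^2)$.

We use the following form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). Let $X_z$ be a continuous process on a subset of $\{|z|\le r\}\subset\mathbb R^d$, with $X_0=0$. If $X_z-X_y$ has sub-Gaussian norm at most $L|z-y|$, then $\|\sup_z|X_z|\|_p\le C_pLr\sqrt d$.

Put $M(r)=\sup_{|z|\le r}|(P_n-P)(s_z-s)|$. Apply the inequality coordinatewise to the unconditioned trajectories, with $L$ of order $B/\sqrt n$. The conditioned ones add at most $4Br/n$. Thus $M(r)=O_*(r\rho)$.

Splitting the range of $|\hat z|$ into dyadic shells gives
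$$
|(P_n-P)(s_{\hat z}-s)|\le\Big(1+\frac{|\hat z|^2}{\rho^2}\Big)\sum_{i\ge0}4^{1-i}M(2^i\rho).
$$
The first factor is $O_*(1)$ by Lemma 8. The series is $O_*(\rho^2)$ by Minkowski's inequality. ∎

### A.2 Proof of Theorem 1

Since $|c|\le B\tau m_1$, Lemma 7 and (11) give $\Gamma_k\le K\tau m_1^2$.

Let $f_i$, $\bar f_i$ and $\dot u_i$ be the values of $f$, $\bar f$ and $\nabla_zu_z|_{z=0}$ at $H_i$. By (11), $\mathbb E\dot u_i=-c/\tau$. Put $\Delta_i=u_{\hat z}(H_i)-f_i$ and $\bar\Delta=n^{-1}\sum_i\Delta_i$. For $i\le j$, Taylor's theorem, (10) and Lemmas 8 and 9 give
$$
\Delta_i=\dot u_i^\top z_1+\bar f_i\,O_*(\rho^2),\qquad |\dot u_i|\le B\bar f_i. \tag{15}
$$

*Bias.* With $j=1$, (14) and (15) give $|\mathbb E_*\Delta_1|\le K\bar f_1\rho^2$. By symmetry, the bias equals $\mathbb E\Delta_1$. This proves (2).

*MSE.* By symmetry again,
$$
\mathrm{MSE}=\frac{\operatorname{Var}(f)}n+\mathbb E\bar\Delta^2+2\,\mathbb E[(P_nf-v)\Delta_1]. \tag{16}
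$$
Equation (15) gives $\mathbb E\Delta_1^2\le Km_2\rho^2$. Conditioning on two trajectories, it also gives
$$
\mathbb E\Delta_1\Delta_2=\rho^2\,\mathbb E[\dot u_1^\top\bar I^{-1}\dot u_2]+O(m_1^2\rho^3)=\frac{\Gamma_k}n+O(m_1^2\rho^3).
$$
Since $\Gamma_k/n^2\le Km_2\rho^2/n$, we obtain
$$
\mathbb E\bar\Delta^2=\frac{\Gamma_k}{n}+O\Big(\frac{m_2\rho^2}{n}+m_1^2\rho^3\Big). \tag{17}
$$

For the last term of (16), write $P_nf-v=(f_1-v)/n+F$, where $F=n^{-1}\sum_{i\ge2}(f_i-v)$, and condition on $H_1$. The first summand contributes $O(m_2\rho^2/n)$, by the bound on $\mathbb E_*\Delta_1$. For the second,
$$
\mathbb E_*(Fz_1)=\frac{n-1}{n^2}\bar I^{-1}c,\qquad \mathbb E_*F^2\le\frac{m_2}n.
$$
Applying the conditional Cauchy–Schwarz inequality to the remainder in (15), we get
$$
\mathbb E(F\Delta_1)=-\frac{n-1}{n^2}\Gamma_k+O\big(m_1\rho^2\sqrt{m_2/n}\big).
$$
Substituting these estimates and (17) into (16) proves (3). ∎

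### A.3 Proofs of Theorem 2 and Corollary 3

**Lemma 10.** *Let $q=5$. Let $U$ be a function of the parameter, which may depend on $H_1,\dots,H_j$, with $\|\nabla_z^rU\|\le e^{2B|z|}$ for $1\le r\le4$. Then*
$$
\mathbb E_*U(\hat\theta)=U(\theta^*)+\frac1n\mathcal L\Big(U;\sum_{i\le j}s(H_i)\Big)+O(\rho^4).
$$

*Proof.* **Step 1: polynomial approximation.** For $0\le r\le3$, let $\Phi_r=\nabla_z^rs_z|_{z=0}$ and $Z_r=(P_n-P)\Phi_r$. The $z$-derivatives of $s_z$ of orders one to four are bounded by $B$. So $Z_r=O_*(\rho)$, by (12) for $r=0$ and by Hoeffding's inequality otherwise. Also, $P\Phi_1=-\bar I$ by Lemma 7.

Expanding $P_ns_{\hat z}$ and using Lemma 8,
$$
\bar I\hat z=Z_0+Z_1\hat z+\tfrac12(P\Phi_2+Z_2)[\hat z,\hat z]+\tfrac16P\Phi_3[\hat z,\hat z,\hat z]+O_*(\rho^4).
$$
Start from $\hat z=z_1+O_*(\rho^2)$ and substitute into the right side twice. This gives $\hat z=z_1+z_2+z_3+O_*(\rho^4)$, where
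$$
z_2=\bar I^{-1}\big(Z_1z_1+\tfrac12P\Phi_2[z_1,z_1]\big),
$$
$$
z_3=\bar I^{-1}\big(Z_1z_2+P\Phi_2[z_1,z_2]+\tfrac12Z_2[z_1,z_1]+\tfrac16P\Phi_3[z_1,z_1,z_1]\big).
$$
The third-order Taylor remainder of $U$ is at most $|\hat z|^4e^{2B|\hat z|}=O_*(\rho^4)$. Consequently,
$$
U(\hat\theta)=U(\theta^*)+\nabla_zU^\top(z_1+z_2)+\tfrac12\nabla_z^2U[z_1,z_1]+\mathcal C(Z)+O_*(\rho^4). \tag{18}
$$
Here derivatives are taken at $z=0$, and $\mathcal C$ is a homogeneous cubic polynomial in $Z=(Z_0,Z_1,Z_2)$ with coefficients $O(1)$.

**Step 2: moments of $Z$.** Write $Z=Z^\circ+y$, where $y=O(\rho^2)$ comes from the conditioned trajectories. The vector $nZ^\circ$ is a sum of $n-j$ independent centered terms, each with $L^3$ norm $O(\sqrt\tau)$. So the second moments of $Z^\circ$ are $O(\rho^2)$, and its third mixed moments are $O(\tau^{3/2}/n^2)=O(\rho^4)$.

It follows that $\mathbb E_*\mathcal C(Z)=O(\rho^4)$. Likewise, the mean of a quadratic monomial in $Z$ is the corresponding one-trajectory covariance divided by $n$, up to $O(\rho^4)$. Undoing the rescaling,
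$$
\mathbb E_*z_2=\frac\tau n\,I^{-1}\Big\{P(\nabla^2\ell\,I^{-1}s)+\tfrac12P\nabla^3\ell[I^{-1}]\Big\}+O(\rho^4),
$$
where $[I^{-1}]$ denotes contraction of two indices with $I^{-1}$.

**Step 3: simplification.** Differentiate $Pe^{\ell_\theta-\ell_{\theta^*}}=1$ three times at $\theta^*$ and contract with $I^{-1}$. This gives Bartlett's identity
$$
P\nabla^3\ell[I^{-1}]+2P(\nabla^2\ell\,I^{-1}s)+P(sD)=0.
$$
Thus $\mathbb E_*z_2=\tau b/n+O(\rho^4)$. Taking expectations in (18), and using (14) and $\nabla_z=\tau^{-1}\nabla_\theta$, proves the lemma. ∎

**Proof of Theorem 2.** Define $\beta_k$ and $W_k$ by (8). We have $\|I^{-1}\|\le K/\tau$ and $PD^2\le K$, so $|b|+|I^{-1}s|\le K$. With (10), this gives $|\beta_k|\le K\tau m_1$ and $|W_k|\le K\tau m_2$.

Write $u_i$ for the function $\theta\mapsto u_\theta(H_i)$, and put $\hat u_i=u_i(\hat\theta)$ and $s^{(i)}=s(H_i)$. By (10), Lemma 10 applies with $j=1$ to $u_1/(K\bar f_1)$ and to $u_1^2/(K\bar f_1^2)$. (If $\bar f_1=0$, then $u_1$ vanishes identically.) Multiplying back and averaging over $H_1$ gives
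$$
\mathbb E\hat u_1=v+\frac{\beta_k}n+O(m_1\rho^4),\qquad 
\mathbb E\hat u_1^2=Pf^2+\frac{W_k}n+O(m_2\rho^4). \tag{19}
$$
The first identity is (5).

Next apply the lemma with $j=2$ to $u_1u_2/(K\bar f_1\bar f_2)$. The product rule gives
$$
\begin{aligned}
\mathcal L(u_1u_2;s^{(1)}+s^{(2)})={}&f_2\,\mathcal L(u_1;s^{(1)})+f_1\,\mathcal L(u_2;s^{(2)})+\nabla u_1^\top I^{-1}\nabla u_2\\
&+\nabla u_1^\top I^{-1}f_2s^{(2)}+\nabla u_2^\top I^{-1}f_1s^{(1)} .
\end{aligned}
$$
By independence and (11), its mean is $2v\beta_k+\Gamma_k-2\Gamma_k$. Hence
$$
\mathbb E\hat u_1\hat u_2=v^2+\frac{2v\beta_k-\Gamma_k}n+O(m_1^2\rho^4). \tag{20}
$$

By symmetry, $\mathrm{MSE}=n^{-1}\mathbb E\hat u_1^2+(1-n^{-1})\mathbb E\hat u_1\hat u_2-2v\,\mathbb E\hat u_1+v^2$. Substituting (19) and (20),
$$
\mathrm{MSE}=\frac{V_k}n+\frac{W_k+\Gamma_k-2v\beta_k}{n^2}+O\Big(m_1^2\rho^4+\frac{m_2\rho^4}n\Big).
$$
Since $\Gamma_k-2v\beta_k=O(\tau m_1^2)$, this is (6). Equation (7) follows because $n\ge\tau$.

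It remains to check that (8) reduces to (4) for OIS. In that case $\nabla u^\alpha=-\alpha f^\alpha s$ and $\nabla^2u^\alpha=f^\alpha(\alpha^2ss^\top+\alpha J)$ for $\alpha=1,2$. Since $-2s^\top b=D^\parallel$,
$$
\mathcal L(u^\alpha;s)=\frac\alpha2f^\alpha\big\{(\alpha-2)s^\top I^{-1}s+\operatorname{tr}(I^{-1}J)+D^\parallel\big\}.
$$
This equals $-\frac12f(D-D^\parallel)$ for $\alpha=1$ and $f^2w_k$ for $\alpha=2$. ∎

**Proof of Corollary 3.** The bound on $n_*$ follows from $\Gamma_k\le K\tau m_1^2$. Subtract the two instances of (6); for the oracle estimator, (6) holds with no remainder. Dividing the remainder by $(W_k-W_{k'})/n^2$ gives
$$|r|\le\frac{K\tau^2}{\omega}\Big(\frac{m_1^2}{m_2}+\frac1n\Big),$$
which is at most $\xi$ under the stated condition. ∎

### A.4 Proof of Theorem 5

*Assumptions.* Put $\mu=\varepsilon^{2k+1}$. Every window with at most $k$ past steps has probability at least $\mu$, and there are at most $1/\varepsilon$ actions. Parametrize $\Pi_j$ by the probabilities of all actions but one, with one block of parameters for each time and window. Then $d\le\tau/(\varepsilon\mu)$.

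The set $\Theta$ is convex and compact, and lies between the balls of radii $\varepsilon^{3/2}$ and $\sqrt d$ about $\theta^*$. Each action probability is affine in $\theta$, is at least $\varepsilon$, and has gradient of norm at most $\varepsilon^{-1/2}$. So the first five derivatives of its logarithm are bounded by $24\varepsilon^{-15/2}$. Pinsker's inequality gives $P(\ell_{\theta^*}-\ell_\theta)\ge\mu|\theta-\theta^*|^2/2$. Thus all assumptions hold, with $d$, $B$ and $K$ polynomial in $\tau/\varepsilon^{k+1}$.

*Part (i).* The matrix $I$ is block diagonal. Indeed, scores at different times are orthogonal, and different windows at the same time are disjoint events.

A trajectory uses each block at most once, so $e^{\ell_\theta}$ is affine in each block separately. The diagonal blocks of its Hessian therefore vanish, and
$$
D=e^{-\ell}\operatorname{tr}(I^{-1}\nabla^2e^\ell)=0.
$$
Hence $\beta_j=0$ and $w_j=s^\top I^{-1}s$.

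For one draw from a multinomial law $\pi$, the squared norm of the score in the inverse information metric is $1/\pi(a)-1$. The information in block $(t,x)$ is $p_{t,j}(x)$ times the multinomial information. Summing over the visited blocks gives the formula for $w_j$. The bias bound follows from (5).

*Part (ii).* Since another action has probability at least $2\varepsilon$, we have $1/\pi_b-1\ge2\varepsilon$. In particular, $w_0\ge2\varepsilon$.

Each summand of $w_j$ is nondecreasing in $j$. For $1\le j\le k$, changing $A_{T-j}$ produces a second window of length $j$ that extends the same shorter window. Therefore
$$
p_{T,j-1}(H_{T-j+1:T})\ge p_{T,j}(H_{T-j:T})+\mu,
$$
and so $w_j-w_{j-1}\ge2\varepsilon\mu$. The score spaces are nested, so $\Gamma_j\ge\Gamma_{j-1}$.

Corollary 3 now applies to each consecutive pair in the chain, with $\omega=2\varepsilon\mu$ and $\xi=1/2$. For large enough $c_1$, the range in (ii) ensures both its sample size condition and $n<n_*/2$. Every difference of MSEs is then positive. ∎

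### A.5 Proof of Proposition 6

Here $\theta^*=0$, $d=k+2$, $s=\sum_tA_t\phi_t$ and $J=\sum_t\phi_t\phi_t^\top$. Independence of the states gives
$$
I=\operatorname{diag}(\tau,\tau,\tau-1,\dots,\tau-k).
$$
Since $|\theta^\top\phi_t|\le1$ and $\log\cosh x\ge x^2/5$ on $[-1,1]$,
$$
P(\ell_0-\ell_\theta)=\sum_tP\log\cosh(\theta^\top\phi_t)\ge\frac{\theta^\top I\theta}5\ge\frac{\tau|\theta|^2}{10}.
$$
This is Assumption 3. The others follow from the shape of $\Theta$ and the boundedness of the features.

The diagonal of $J$ equals that of $I$ on every trajectory, so $\operatorname{tr}(I^{-1}J)=d$. Reversing the signs of all actions preserves both the law of $H$ and $D$, and changes the sign of $s$. Thus $D^\parallel=0$ and $W_k=(k+2)m_2$.

Under either policy, the actions are independent of the states. We have $G_T=\tau+\sum_tS_t\ge0$ and $\lambda_T=\prod_t(1+\eta A_t)$, which give $m_1$ and $m_2$. Moreover,
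$$
c=\mathbb E_{\pi_e}(G_Ts)=\eta\,(\tau^2,\tau,\tau-1,\dots,\tau-k)^\top,
$$
and $\Gamma_k$ follows from (11).

Finally,
$$
D=\frac1\tau\sum_{t\ne t'}A_tA_{t'}+\sum_{j=0}^k\frac1{\tau-j}\sum_{\substack{t\ne t'\\t,t'\ge j}}A_tA_{t'}S_{t-j}S_{t'-j}.
$$
After multiplication by $G_T$, every monomial in the second sum contains an unpaired state and has mean zero. The first sum gives $\mathbb E_{\pi_e}(G_TD)=\eta^2\tau(\tau-1)$, and (4) yields $\beta_k$. ∎
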